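\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\bm{1}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\T}{{\mathsf T}}
\newcommand{\En}{\mathcal E}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Exact Solution, Steering Bounds, and Cube-Root Off-Tracking of Sampled Constant-Speed Convoys with Relative-Position Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vehicle that steers only on what it sees of its predecessor passes its lateral errors down the convoy. We analyze this propagation without linearization for sampled nonholonomic vehicles that have one relative-position measurement each and no communication, compass, or memory. Each vehicle moves a point ahead of its axle exactly onto its predecessor's marker, and carries its own marker equally far behind the axle. We assume noise-free kinematics, a straight start, and a constant leader step below twice the look-ahead distance. We solve the closed loop explicitly for every road and every convoy size. A sharp condition on the bending energy of the road keeps all vehicles within an Ackermann steering limit, however many there are. For identical vehicles and any maneuver of finite duration other than an exact U-turn, the largest distance of vehicle $n$ from the road is bounded in $n$ if the net turn is zero, and is of exact order $n^{1/3}$ otherwise. When the total absolute turning is below $180^\circ$, a cube-root upper bound also holds for nonidentical vehicles, with an explicit constant that does not depend on the sampling period.
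\end{abstract}

\begin{IEEEkeywords}
Multi-agent systems, lateral string stability, sampled-data control, Ackermann vehicles, integrable systems.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
Trucks, warehouse carriers, and field robots often travel in single file. Such a convoy must keep its spacing, respect the turning radius of each member, and stay near the road taken by the leader. When each vehicle observes only the one in front, its errors become the reference of the next. The central question is then how the guarantees depend on the number of vehicles.

This is the question of string stability \cite{Swaroop}. Recent work on its lateral version obtains bounds that are uniform in the convoy size for linear error models, with designs that use data communicated by the leader or the predecessor \cite{Somisetty,LiA,LiB,Kumar}. Among nonlinear designs, extended look-ahead prevents followers from cutting corners \cite{Bayuwindra}. A trailer hitched midway between two axles does not cut corners in a steady turn either. Bushnell et al.\ bounded its off-tracking at transitions between lines and circles \cite{Bushnell}, and a virtual version of this hitch has been used for vehicle following \cite{Ng}. Adding up one-vehicle estimates, however, gives bounds that grow at least linearly along the convoy. We know of no earlier result that determines the true growth for a nonlinear sampled convoy.

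Choopojcharoen, Selim, Anjum, and Fidan \cite{Source} control rigid formations through look-ahead points whose increments are realized exactly under zero-order hold. They leave open the treatment of steering limits. We take up that question for the column formation, where steering demands can accumulate from one vehicle to the next. Their exact inversion turns out to be decisive. Combined with the midway hitch, it makes every vehicle a lossless nonlinear filter. With the usual velocity-level inversion, the same convoy amplifies small oscillations exponentially.

The reason is that the resulting map between successive tracks is the discrete bicycle, or Darboux, transformation \cite{Hoffmann,Pinkall,Tabachnikov}. This map is known to be integrable and is governed by the discrete modified Korteweg--de Vries (mKdV) equation, whose soliton curves are given in \cite{Inoguchi}. We borrow three tools from that subject: the discrete bending energy \cite{Bobenko}, solution formulas built from Hankel operators and direct linearization \cite{Poppe,Nijhoff}, and the Schur recursion of nonlinear Fourier analysis \cite{Alexis}. The exponent $1/3$ is familiar from linear dispersive difference schemes \cite{Hedstrom} and from self-similar mKdV curves \cite{Perelman}. What we add is a formula for the vehicle positions, and a variational way to estimate it, that remain effective for large maneuvers and arbitrarily long convoys.

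Under Assumptions~\ref{ass:info} and~\ref{ass:road} below, we prove the following.
\begin{itemize}
\item \emph{Exact sampled solution}: after a nonlinear transform of the road, each vehicle acts as a first-order linear all-pass filter. One finite linear system then gives the position of any vehicle at any sample (Theorem~\ref{thm:exact}).

\item \emph{Size-independent steering bounds}: a sharp energy threshold on the road guarantees a given steering limit for every vehicle. For identical vehicles and steps no longer than the look-ahead distance, we also treat periodic roads and endless roads of bounded curvature. On the latter, a road radius of order $\sqrt N$ suffices for $N$ vehicles (Theorem~\ref{thm:steer}).

\item \emph{Cube-root off-tracking law}: for identical vehicles and every finite maneuver except an exact U-turn, off-tracking is bounded if the net turn is zero and is of exact order $n^{1/3}$ otherwise (Theorem~\ref{thm:law}). No smallness is assumed. For total absolute turning below $\pi$, the upper bound is explicit and allows nonidentical vehicles (Theorem~\ref{thm:upper}).
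\end{itemize}

Section~\ref{sec:problem} sets up the problem. Sections~\ref{sec:structure} and~\ref{sec:solution} derive the conservation law and the exact solution, and Section~\ref{sec:analysis} proves the bounds. Section~\ref{sec:implementation} discusses design choices, and Section~\ref{sec:conclusion} lists what remains open.

\section{Problem Formulation}\label{sec:problem}
\subsection{Notation}
The plane is identified with $\mathbb C$, and $\jj^2=-1$. A formal power series $f=\sum_{i\ge0}f[i]\zeta^i$ is identified with the column of its coefficients, and $f[i]=0$ for $i<0$. The norms $\norm\cdot_1$, $\norm\cdot$, and $\norm\cdot_\infty$ are the $\ell^1$, $\ell^2$, and $\ell^\infty$ norms. Vectors and matrices are indexed from $0$. We write $\one$ for the column of ones, $e_0$ for the first canonical vector, and $S$ for the shift given by multiplication by $\zeta$. The transpose $(\cdot)^\T$ never includes conjugation. A vector or matrix is \emph{finite} if it has finitely many nonzero entries.

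\subsection{Sampled controlled-point model}
Vehicle $n\ge1$ has axle center $p_n$ and heading $\theta_n$, with
\[
\dot p_n=v_n\ee^{\jj\theta_n},\qquad \dot\theta_n=\omega_n .
\]
The inputs are held over samples of length $T_s$. For a look-ahead distance $\ell_n>0$, the controlled point and the rear marker are
\[
z_n=p_n+\ell_n\ee^{\jj\theta_n},\qquad w_n=p_n-\ell_n\ee^{\jj\theta_n}.
\]
The vehicles are \emph{identical} if $\ell_n=\ell$ for all $n$; we then drop the index from quantities that depend only on $\ell_n$. The marker of the leader is $w_0$. No vehicle affects those ahead of it, so we regard the convoy as infinite.

\subsection{Sensing, following law, and road}
\begin{assumption}[Information and control]\label{ass:info}
At sample $k$, vehicle $n$ measures only
$y=\ee^{-\jj\theta_n[k]}(w_{n-1}[k]-z_n[k])$, without noise, and applies
\begin{equation}\label{eq:law}
\begin{gathered}
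\alpha=\arg(2\ell_n+y),\qquad \omega_n=\frac{2\alpha}{T_s},\\
v_n=\frac{\alpha}{T_s\sin\alpha}\re(y\ee^{-\jj\alpha}),
\end{gathered}
\end{equation}
where $\alpha/\sin\alpha=1$ at $\alpha=0$.
\end{assumption}

Formula \eqref{eq:law} is the zero-order-hold inversion of \cite{Source}, with the measurement itself as the commanded increment.

\begin{assumption}[Road and initial state]\label{ass:road}
The leader takes steps of constant length $h$, with $0<h<2\ell_n$ for all $n$:
\[
w_0[k+1]-w_0[k]=h\exp\Bigl(\jj\sum_{i\le k}\phi_0[i]\Bigr).
\]
The turning angles satisfy $\abs{\phi_0[k]}<\pi$ and vanish for $k<0$. For $k\le0$, the convoy drives straight, with $\theta_n[k]=0$ and $w_n[k]=h(k-n-d_n)$, where $d_n=\frac2h\sum_{i=1}^n\ell_i$.
\end{assumption}

Each vehicle lags its predecessor by one sample. We remove this lag by writing $x_n[k]=w_n[k+n]$. The \emph{road} is the piecewise linear interpolant $x_0(\cdot)$ of the points $x_0[k]$. Its \emph{total turning} and \emph{bending energy} are
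\[
\Phi=\sum_k\abs{\phi_0[k]},\qquad E=\sum_k\En(\phi_0[k]),
\]
where
\[
\En(\phi)=-\frac8h\log\cos\frac\phi2\ \ge\ \frac{\phi^2}{h}.
\]
For a finely sampled smooth road of curvature $\kappa$, they approximate $\int\abs\kappa ds$ and $\int\kappa^2ds$. A \emph{finite maneuver} is a road with finitely many nonzero turning angles. Its \emph{net turn} $\Psi\in(-\pi,\pi]$ is $\sum_k\phi_0[k]$ modulo $2\pi$, and it is an \emph{exact U-turn} if $\Psi=\pi$.

\subsection{Problem statement}
We ask how the following three properties depend on $n$.
\begin{enumerate}
\item \textbf{Spacing and speed:} the gap $\abs{w_{n-1}[k]-z_n[k]}$ and the speed $\abs{v_n}$ should not grow along the convoy.
\item \textbf{Steering feasibility:} for a given $\delta\in(0,\pi/2)$, the inputs should satisfy $v_n>0$ and $\abs{\omega_n}\le v_n\tan\delta/\ell_n$. A forward-driving Ackermann vehicle with minimum turning radius $\ell_n\cot\delta$ can then execute them.
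\item \textbf{Road keeping:} the \emph{off-tracking}
\[
D_n=\sup_k\,\inf_{s\in\R}\abs{x_n[k]-x_0(s)}
\]
should stay bounded, or else its growth should be known.
\end{enumerate}

\section{Conservation Structure}\label{sec:structure}
\subsection{Mirror symmetry of one sample}
Put $\varepsilon_n=h/(2\ell_n)<1$ and $\alpha_n(\beta)=\arcsin(\varepsilon_n\sin\beta)$. Then $\abs{d\alpha_n/d\beta}\le\varepsilon_n$, so both maps $\beta\mapsto\beta\pm\alpha_n(\beta)$ are increasing bijections of $\R$.

\begin{lemma}[One sample]\label{lem:sample}
Suppose $\abs y=h$ in \eqref{eq:law}, write $y=h\ee^{\jj(\alpha+\beta)}$, and let $\theta$ be the current heading. Then $\alpha=\alpha_n(\beta)$, the heading increases by $2\alpha$, and
\begin{equation}\label{eq:mirror}
\Delta z_n=h\ee^{\jj(\theta+\alpha+\beta)},\qquad
\Delta w_n=h\ee^{\jj(\theta+\alpha-\beta)}.
\end{equation}
Moreover $\abs{v_n}\le h/T_s$. If $\abs\beta<\pi/2$, then $v_n>0$ and $\omega_n=v_n\tan\beta/\ell_n$.
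\end{lemma}

\begin{proof}
Since $h<2\ell_n$, we have $\abs\alpha<\pi/2$. The number $(2\ell_n+y)\ee^{-\jj\alpha}$ is real, so $2\ell_n\sin\alpha=h\sin\beta$. Also $v_nT_s=h\cos\beta\,\alpha/\sin\alpha$. Integrating over the sample gives $\Delta p_n=h\cos\beta\,\ee^{\jj(\theta+\alpha)}$, while $\ell_n\ee^{\jj\theta_n}$ changes by $\jj h\sin\beta\,\ee^{\jj(\theta+\alpha)}$. This proves \eqref{eq:mirror}. The speed bound follows from $\abs{\cos\beta}\le\cos\alpha$, and the last claim from the expression for $v_n$.
\end{proof}

By induction, $z_n[k+1]=w_{n-1}[k]$ and every measurement has modulus $h$. Objective~1 therefore holds on every road. We call $\beta$ the \emph{steering angle}; Objective~2 holds when $\abs\beta\le\delta$.

Let $\beta_n[k]$ be the steering angle on the step from $x_n[k]$ to $x_n[k+1]$, and let $\phi_n[k]$ be the turning angle of the track $x_n$ at vertex $k$. Both vanish for $k<0$. Abbreviate $\beta=\beta_n[k]$, $\beta'=\beta_n[k-1]$, $\alpha=\alpha_n(\beta)$, and $\alpha'=\alpha_n(\beta')$. Then \eqref{eq:mirror} gives
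\begin{equation}\label{eq:cascade}
\begin{aligned}
\phi_{n-1}[k]&=(\alpha+\alpha')+(\beta-\beta'),\\
\phi_n[k]&=(\alpha+\alpha')-(\beta-\beta').
\end{aligned}
\end{equation}
We choose real representatives of the angles by requiring \eqref{eq:cascade} to hold in $\R$. The first line determines $\beta$, and the second determines $\phi_n[k]$.

\subsection{Exact energy balance}
Define $W_n(\beta)=\cos\alpha_n(\beta)+\varepsilon_n\cos\beta>0$ and
\begin{equation}\label{eq:storage}
V_n(\beta)=\frac8h\log\frac{W_n(0)}{W_n(\beta)}
=\frac4{\ell_n}\int_0^\beta\frac{\sin s}{\cos\alpha_n(s)}\,ds .
\end{equation}
The second form follows by differentiation. It shows that $V_n$ is even, $2\pi$-periodic, and strictly increasing on $[0,\pi]$, and that $V_n(\beta)\ge4(1-\cos\beta)/\ell_n$.

\begin{lemma}[Lossless vehicle]\label{lem:energy}
If $\abs{\phi_{n-1}[k]}<\pi$ in \eqref{eq:cascade}, then $\abs{\phi_n[k]}<\pi$ and
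\begin{equation}\label{eq:balance}
V_n(\beta)-V_n(\beta')=\En(\phi_{n-1}[k])-\En(\phi_n[k]).
\end{equation}
If also $h\le\ell_n$ and $\abs{\beta'}\le\pi/2$, then
\begin{equation}\label{eq:observe}
V_n(\beta')\le\frac{5\ell_n}{h}\bigl(\En(\phi_{n-1}[k])+\En(\phi_n[k])\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We have $W_n(\beta)=\ee^{-\jj\alpha}+\varepsilon_n\ee^{\jj\beta}$, because the imaginary parts cancel. With $2s_\pm=\alpha+\beta\pm(\alpha'+\beta')$, this gives
\begin{align*}
W_n(\beta')\ee^{\jj\phi_{n-1}[k]/2}&=\ee^{\jj s_-}+\varepsilon_n\ee^{\jj s_+},\\
W_n(\beta)\ee^{\jj\phi_n[k]/2}&=\ee^{-\jj s_-}+\varepsilon_n\ee^{\jj s_+}.
\end{align*}
The real parts agree, so $\cos(\phi_n[k]/2)>0$. The angle $\phi_n[k]$ is a continuous function of $(\beta',\phi_{n-1}[k])\in\R\times(-\pi,\pi)$ that vanishes at the origin, so it lies in $(-\pi,\pi)$. Taking logarithms of the real parts yields \eqref{eq:balance}.

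By \eqref{eq:cascade} and $\abs{\alpha-\alpha'}\le\abs{\beta-\beta'}$,
\[
\frac h{\ell_n}\abs{\sin\beta'}\le2\abs{\alpha'}\le\max\{\abs{\phi_{n-1}[k]},\abs{\phi_n[k]}\}.
\]
Under the extra hypotheses, $\cos\alpha_n\ge\sqrt3/2$ and $1-\cos\beta'\le\sin^2\beta'$. Thus $V_n(\beta')\le5\sin^2\beta'/\ell_n$, and \eqref{eq:observe} follows from $\phi^2\le h\En(\phi)$.
\end{proof}

In particular, $\abs{\beta-\beta'}<\pi$. Hence $\abs{\beta'}\le\delta$ and $V_n(\beta)\le V_n(\delta)$ together imply $\abs\beta\le\delta$. We use this to pass from bounds on $V_n$ to bounds on the steering angle.

\section{Exact Discrete-Time Solution}\label{sec:solution}
The solution has three parts. The road is encoded in a power series, each vehicle multiplies this series by an all-pass factor, and positions are recovered from a Hankel matrix. Define
\[
B_\mu(\zeta)=\frac{\zeta-\mu}{1-\mu\zeta},\quad
\mu_n=\frac{2\ell_n-h}{2\ell_n+h},\quad
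\Pi_n=\prod_{i=1}^nB_{\mu_i}.
\]
Then $\abs{\Pi_n}=1$ on the unit circle, $\Pi_n(1)=1$, and $\Pi_n'(1)=d_n$.

\subsection{Generic Hankel step}
For a real series $f$ and an integer $k$, let $K_k(f)$ be the finite symmetric matrix with entries $f[k-i-l]$, $i,l\ge0$. For every real series $g$,
\begin{equation}\label{eq:intertwine}
K_k(gf)=K_k(f)\,g(S)=g(S)^\T K_k(f).
\end{equation}
For such a matrix $K$, put
\begin{gather*}
M=(I+K^2)^{-1},\qquad R=(I-\jj K)^{-1}=M+\jj KM,\\
Q(K)=\one^\T(R-I)\one .
\end{gather*}
The matrices $M-I$ and $R-I$ are finite. Since $K$ is real and symmetric, $\norm R\le1$ regardless of the size of $K$.

\begin{lemma}[All-pass step]\label{lem:hankel}
Let $0\le\mu<1$, $K=K_k(f)$, and $K'=K_k(B_\mu f)$. Let $e$ be the unit vector with entries $\sqrt{1-\mu^2}\,\mu^i$, and put $\nu=e^\T\one$ and $m=e^\T Me>0$. Then
\begin{equation}\label{eq:edge}
\nu^2+2Q(K)-2Q(K')=\frac{(e^\T R\one)^2}{m},
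\end{equation}
and this number has modulus $\nu^2=(1+\mu)/(1-\mu)$.
\end{lemma}

\begin{proof}
The operator $Z=B_\mu(S)$ is an isometry of $\ell^2$ onto the series that vanish at $\mu$. Thus $Z^\T Z=I$ and $ZZ^\T=I-ee^\T$. Its rows and columns are uniformly summable, so it also acts on bounded vectors. From $B_\mu(1)=1$ we get $Z^\T\one=\one$, and hence $Z\one=\one-\nu e$. Write $e^\T R\one=A_1+\jj A_2$, where $A_1=e^\T M\one$ and $A_2=e^\T KM\one$. Let $M'=(I+K'^2)^{-1}$.

By \eqref{eq:intertwine}, $K'^2=KZZ^\T K=K^2-(Ke)(Ke)^\T$. The Sherman--Morrison formula gives
\[
M'=M+\frac{(MKe)(MKe)^\T}{m}.
\]
Therefore $\re Q(K')=\re Q(K)+A_2^2/m$. Using $KMK=I-M$, we also obtain
\begin{align*}
\im Q(K')&=\Bigl(M\one+\frac{A_2}{m}MKe\Bigr)^{\!\T}K(\one-\nu e)\\
&=\im Q(K)-\frac{A_1A_2}{m}.
\end{align*}

The other order of the factors gives $I+K'^2=Z^\T M^{-1}Z$. It follows that
\[
ZM'Z^\T=M-\frac{(Me)(Me)^\T}{m}.
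\]
Indeed, both sides annihilate $e$ and send $M^{-1}Zy$ to $Zy$ for all $y\in\ell^2$, and these vectors span $\ell^2$ because $m\ne0$. Subtract $ZZ^\T=I-ee^\T$ and multiply by $\one$ on both sides. The result is
\[
\re Q(K')=\re Q(K)+\nu^2-A_1^2/m .
\]
Comparing the two expressions for $\re Q(K')$ shows that $A_1^2+A_2^2=m\nu^2$. The left side of \eqref{eq:edge} is therefore $(A_1^2-A_2^2+2\jj A_1A_2)/m$, which proves both claims.
\end{proof}

\subsection{Road transform}
Put $t_k=\tan(\phi_0[k]/2)$. The recursion
\begin{equation}\label{eq:schur}
F_k=\frac{t_k+\zeta F_{k+1}}{1-t_k\zeta F_{k+1}},\qquad k\ge0,
\end{equation}
determines formal power series $F_k$ one order at a time. The coefficient $F_k[i]$ depends only on $t_k,\dots,t_{k+i}$, and $F_k[0]=t_k$. We call $f=\zeta F_0$ the \emph{road transform}.

\begin{lemma}[Recovery of the road]\label{lem:road}
Let $f$ be the road transform and $K=K_k(f)$. Then $x_0[k]=hk+2hQ(K)$. With $m=e_0^\T Me_0$, $a=Me_0/m$, and $b=Ka$,
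\begin{equation}\label{eq:ab}
\sqrt m\,(\norm a_1+\norm b_1)\le\ee^{\Phi/2}.
\end{equation}
If $\Phi<\pi$, then $\norm f_1\le\tan(\Phi/2)$.
\end{lemma}

\begin{proof}
For $k\le0$ we have $K=0$, and the first two claims are clear. Define polynomials by $a_0=1$, $b_0=0$, and
\[
a_{k+1}=a_k-t_k\zeta b_k,\qquad b_{k+1}=\zeta b_k+t_ka_k .
\]
Let $G_k=\prod_{i<k}(1+t_iF_i)$. Equation \eqref{eq:schur} is equivalent to $F_k-t_k=\zeta F_{k+1}(1+t_kF_k)$, so induction on $k$ gives
\begin{align*}
fa_k-\zeta^kb_k(1/\zeta)&=\zeta^{k+1}F_kG_k,\\
fb_k+\zeta^ka_k(1/\zeta)&=\zeta^kG_k .
\end{align*}
The coefficients of order at most $k$ read $Ka_k=b_k$ and $a_k+Kb_k=G_k[0]e_0$. Since $a_k[0]=1$, we conclude that
\[
a=a_k,\qquad b=b_k,\qquad m=\prod_{i<k}(1+t_i^2)^{-1}.
\]
At $\zeta=1$, the recursion gives $a_k(1)+\jj b_k(1)=\prod_{i<k}(1+\jj t_i)$. Apply Lemma~\ref{lem:hankel} with $\mu=0$, for which $K'=K_{k-1}(f)$:
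\[
1+2Q(K)-2Q(K')=\prod_{i<k}\frac{1+\jj t_i}{1-\jj t_i}=\frac{x_0[k]-x_0[k-1]}{h}.
\]
Summation over $k$ proves the first claim.

Next, $\norm{a_k}_1+\norm{b_k}_1\le\prod_{i<k}(1+\abs{t_i})$. Together with $\cos s+\abs{\sin s}\le\ee^{\abs s}$, this proves \eqref{eq:ab}.

For the last claim, it suffices to treat finite maneuvers, since each coefficient of $f$ depends on finitely many $t_i$. Then $F_k=0$ for large $k$. By \eqref{eq:schur},
\[
\norm{F_k}_1\le\frac{\abs{t_k}+\norm{F_{k+1}}_1}{1-\abs{t_k}\norm{F_{k+1}}_1}
\]
whenever the denominator is positive. Downward induction with the addition formula for the tangent gives $\norm{F_k}_1\le\tan\bigl(\frac12\sum_{i\ge k}\abs{\phi_0[i]}\bigr)$.
\end{proof}

The condition $\Phi<\pi$ is the analogue of the Klaus--Shaw condition that excludes solitons \cite{Klaus}. It is not needed for the next theorem.

\subsection{Reconstruction of the convoy}
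\begin{theorem}[Exact solution]\label{thm:exact}
Under Assumptions~\ref{ass:info} and~\ref{ass:road}, let $f$ be the road transform. For every $n\ge0$ and every $k$,
\begin{equation}\label{eq:solution}
x_n[k]=h(k-d_n)+2h\,Q\bigl(K_k(\Pi_nf)\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Denote the right side by $X_n[k]$, and for the moment let $f$ be any real series with $f[0]=0$. Lemma~\ref{lem:hankel}, with $\mu=0$ and with $\mu=\mu_n$, gives
\[
\abs{X_n[k+1]-X_n[k]}=h,\quad \abs{X_{n-1}[k]-X_n[k]}=2\ell_n .
\]
Fix $n\ge1$ and $k\ge0$. The point $X_n[k+1]$ lies on the circle of radius $h$ about $X_n[k]$ and on the circle of radius $2\ell_n$ about $X_{n-1}[k+1]$. The centers are distinct because $h<2\ell_n$. One common point is
\[
Y=X_n[k]+X_{n-1}[k+1]-X_{n-1}[k],
\]
and the only other candidate is its mirror image $Y^*$ in the line through the centers. Thus
\[
(X_n[k+1]-Y)(X_n[k+1]-Y^*)=0 .
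\]
Both factors are real-analytic functions of $(f[1],\dots,f[k+1])\in\R^{k+1}$, so one of them vanishes identically.

To see which, take $f=\zeta^{k+1}$. Then
\[
X_n[k+1]-X_n[k]=h\,\frac{1+\jj\Pi_n(0)}{1-\jj\Pi_n(0)} .
\]
Since $\Pi_n(0)=-\mu_n\Pi_{n-1}(0)\ne\Pi_{n-1}(0)$, the first factor is nonzero. Hence $X_n[k+1]=Y^*$ for every $f$.

Now consider a vehicle with marker $X_n[k]$, controlled point $X_{n-1}[k]$, and target $X_{n-1}[k+1]$. By \eqref{eq:law}, the line from its marker to its target has direction $\theta+\alpha$. By \eqref{eq:mirror}, the step of its marker is the step of its controlled point mirrored in that direction, so the marker moves to $Y^*$. Thus $X$ and $x$ obey the same recursion. They agree for $k\le0$. When $f$ is the road transform, they also agree for $n=0$ by Lemma~\ref{lem:road}, and so they agree everywhere.
\end{proof}

\subsection{Variational estimate}
We shall estimate \eqref{eq:solution} by guessing the vector $R\one$. The error in $Q$ is at most quadratic in the residual of the guess.

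\begin{lemma}[Trial vectors]\label{lem:trial}
Let $K=K_k(f)$ for any real series $f$.
\begin{enumerate}
\item If $v$ is a finite vector, $u=\one+v$, and $r=\jj Ku-v$, then
\begin{equation}\label{eq:trial}
\abs{Q(K)-(\jj u^\T Ku-v^\T v)}\le\norm r^2 .
\end{equation}
\item The vector $c=(I-S)R\one$ is finite and $\norm c=1$. Moreover $\norm c_1\le\sqrt m(\norm a_1+\norm b_1)$, where $m=e_0^\T Me_0$, $a=Me_0/m$, and $b=Ka$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, restrict to a finite set of indices that supports $K$ and $v$. Substituting $\one=(I-\jj K)u+r$ gives
\[
\one^\T R\one=2u^\T\one-u^\T(I-\jj K)u+r^\T Rr .
\]
Subtract $\one^\T\one$ and use $\norm R\le1$.

For the second part, let $\tilde c=a-\jj Sb$, and let $\tilde u$ be its vector of partial sums, so that $(I-S)\tilde u=\tilde c$. From $S^\T K=KS$ and $a+Kb=e_0/m$,
\begin{align*}
(S^\T-I)(I-\jj K)\tilde u&=S^\T\tilde c+\jj K\tilde c\\
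&=S^\T(a+Kb)=0 .
\end{align*}
So $(I-\jj K)\tilde u$ is a constant vector. Its distant entries show that the constant is $\one^\T\tilde c=\overline{e_0^\T R\one}/m$, which has modulus $m^{-1/2}$ by Lemma~\ref{lem:hankel}. Hence $c=\tilde c/(\one^\T\tilde c)$. Both claims follow, because $\norm{\tilde c}^2=a^\T(I+K^2)a=1/m$.
\end{proof}

\section{Discrete-Time String Stability Analysis}\label{sec:analysis}
The steering bounds come from the energy balance alone. For off-tracking, we first estimate the linear filter $\Pi_n$ and transfer the estimate to the convoy through Lemma~\ref{lem:trial}. We then reduce a general finite maneuver to a single corner, for which we prove a matching lower bound.

\subsection{Steering bounds}
\begin{theorem}[Steering feasibility]\label{thm:steer}
Let Assumptions~\ref{ass:info} and~\ref{ass:road} hold, and let $0<\delta<\pi/2$.
\begin{enumerate}
\item At every $k$, $\sum_{n\ge1}V_n(\beta_n[k])\le E$. In particular, if $E\le V_n(\delta)$, then $\abs{\beta_n[k]}\le\delta$ for all $k$. For identical vehicles, $V(\delta)$ is the largest bound on $E$ that guarantees this for the whole convoy.
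\end{enumerate}
Suppose in addition that the vehicles are identical and $h\le\ell$.
\begin{enumerate}\setcounter{enumi}{1}
\item If $\En(\phi_0[k])\le h\kappa^2$ for all $k$, and $0\le5\sqrt N\,\ell\kappa\le2\sin(\delta/2)$, then $\abs{\beta_n[k]}\le\delta$ for all $n\le N$ and all $k$.
\item Let $\phi_0[k]$, $k\ge0$, have period $P$ and energy $E_P$ per period, with $(1+10\ell/(Ph))E_P\le V(\delta)$. Then \eqref{eq:cascade} has a $P$-periodic solution with $\abs{\beta_n[k]}\le\delta$ for all $n$ and $k$. For every $N$, its first $N$ components form a locally exponentially stable solution of \eqref{eq:cascade}.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Summing \eqref{eq:balance} over vehicles and samples gives
\[
\sum_{n=1}^NV_n(\beta_n[k])+\sum_{i\le k}\En(\phi_N[i])=\sum_{i\le k}\En(\phi_0[i]),
\]
and the bound follows.

For sharpness, take $\gamma_0\in(\delta,\pi/2)$ and define $\gamma_{i+1}$ by $\gamma_{i+1}+\alpha(\gamma_{i+1})=\gamma_i-\alpha(\gamma_i)$. This sequence decreases to zero. Prescribe $\beta_1[k]=\gamma_{L-k}$ for $0\le k\le L$, define $\phi_0[k]\in(0,\pi)$ by \eqref{eq:cascade}, and continue the road straight. Then $\phi_1[k]=0$ for $1\le k\le L$, and $\phi_1[0]\to0$ as $L\to\infty$. Hence $\beta_1[L]>\delta$, while $E\to V(\gamma_0)$. This limit can be made arbitrarily close to $V(\delta)$.

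2) Let
\[
U[k]=\sum_{n=1}^N\Bigl(1-\frac{n-1}{2N}\Bigr)V(\beta_n[k]).
\]
We show by induction that $U[k]\le25N\ell\kappa^2$. This is enough, since then $V(\beta_n[k])\le2U[k]\le8\sin^2(\delta/2)/\ell\le V(\delta)$. Write $\En_n=\En(\phi_n[k])$ and $\Sigma=\sum_{n=1}^N\En_n$. The induction hypothesis allows the use of \eqref{eq:observe}, so
\begin{align*}
U[k]-U[k-1]&\le\En_0-\Sigma/(2N),\\
U[k-1]&\le(5\ell/h)(\En_0+2\Sigma).
\end{align*}
Eliminating $\Sigma$ gives
\[
U[k]\le\Bigl(1-\frac{h}{20N\ell}\Bigr)U[k-1]+\frac54h\kappa^2\le25N\ell\kappa^2 .
\]

3) Put $V_*=(1+10\ell/(Ph))E_P$, and consider the first vehicle with its straight start. Suppose $k$ is the first index with $V(\beta_1[k])>V_*$. Then $V(\beta_1[k])>V(\beta_1[k-P])$. By \eqref{eq:balance}, the output energy over the last $P$ samples is below the input energy, which is at most $E_P$. Summing \eqref{eq:observe} over these samples yields an index $i\in[k-P,k-1]$ with $V(\beta_1[i])\le10\ell E_P/(Ph)$. But then \eqref{eq:balance} gives $V(\beta_1[k])\le V_*$, a contradiction.

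Thus $\abs{\beta_1[k]}\le\delta$ for all $k$. The map that advances $\beta_1$ by one period is continuous and increasing, so $\beta_1$ converges to a periodic solution. By \eqref{eq:balance}, the output of that solution has the same energy $E_P$ per period. We can therefore repeat the construction for every $n$. Along the resulting solution, the Jacobian of the one-sample map of $(\beta_1,\dots,\beta_N)$ is lower triangular. Its diagonal entries are
\[
\frac{1-(d\alpha/d\beta)(\beta_n[k-1])}{1+(d\alpha/d\beta)(\beta_n[k])}\in(0,1),
\]
which proves stability.
\end{proof}

\subsection{All-pass estimates}
Write $d_n=d+\sigma$, with $d$ an integer and $0\le\sigma<1$. Define
\[
g_1=\frac{\Pi_n-\zeta^d}{1-\zeta},\qquad
g_2=\frac{\Pi_n-\zeta^d}{(1-\zeta)^2}.
\]
These series compare the step and ramp responses of $\Pi_n$ with those of a pure delay. For $n\ge1$, let $\Lambda=(\sum_{i\le n}\varepsilon_i^{-3})^{1/3}>1$.

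\begin{lemma}[Linear response]\label{lem:linear}
We have $\norm{g_1}^2\le4.6\Lambda$ and $\norm{g_2}_\infty\le2.2\Lambda$. For identical vehicles, $\norm{g_1}_\infty$ is bounded in $n$.
\end{lemma}

\begin{proof}
Let $\zeta=\ee^{-\jj\omega}$ with $\abs\omega\le\pi$. Then $B_{\mu_i}(\zeta)=\ee^{-\jj\vartheta_i(\omega)}$, where $\vartheta_i(0)=0$ and
\[
\vartheta_i'(\omega)=\frac{\varepsilon_i^{-1}}{1+(\varepsilon_i^{-2}-1)\sin^2(\omega/2)} .
\]
Hence $0\le\varepsilon_i^{-1}-\vartheta_i'\le\varepsilon_i^{-3}\omega^2/4$, and
\begin{equation}\label{eq:phase}
\abs{\Pi_n(\zeta)-\ee^{-\jj d_n\omega}}\le q(\omega):=\min\Bigl\{2,\frac{\abs{\Lambda\omega}^3}{12}\Bigr\}.
\end{equation}
Using $\abs{1-\zeta}\ge2\abs\omega/\pi$ and splitting at $\abs\omega=24^{1/3}/\Lambda$, we find
\begin{align*}
\frac1{2\pi}\int\frac{q\,d\omega}{\abs{1-\zeta}^2}&\le\frac\pi4\,\frac{3\Lambda}{24^{1/3}}\le0.82\Lambda,\\
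\frac1{2\pi}\int\frac{q^2\,d\omega}{\abs{1-\zeta}^2}&\le\frac\pi4\,\frac{4.8\Lambda}{24^{1/3}}\le1.31\Lambda .
\end{align*}
Since $\abs{\ee^{-\jj d_n\omega}-\zeta^d}\le\abs{1-\zeta}$, Parseval's identity gives $\norm{g_1}\le\sqrt{1.31\Lambda}+1$. This proves the first bound.

For the second, let $\Pi^0=(1-\sigma)\zeta^d+\sigma\zeta^{d+1}$. The error of linear interpolation is $\abs{\Pi^0-\ee^{-\jj d_n\omega}}\le\omega^2/8$, and
\[
g_2=\frac{\Pi_n-\Pi^0}{(1-\zeta)^2}-\frac{\sigma\zeta^d}{1-\zeta}.
\]
The first term is analytic on the closed unit disk, so its coefficients are at most its mean modulus on the circle. Thus $\norm{g_2}_\infty\le0.82\Lambda+\pi^2/32+1\le2.2\Lambda$.

For identical vehicles,
\[
g_1[k]=\frac1{2\pi}\int_{-\pi}^\pi
\frac{\ee^{-\jj n\vartheta(\omega)}-\ee^{-\jj d\omega}}{1-\ee^{-\jj\omega}}\,\ee^{\jj k\omega}\,d\omega .
\]
Since $\vartheta'''(0)\ne0$, we can fix $\omega_0\in(0,\pi)$ such that $\abs{\vartheta'''}$ has a positive lower bound on $[-\omega_0,\omega_0]$. The range $\abs\omega\ge\omega_0$ contributes $O(1)$. By \eqref{eq:phase}, so does the range $\abs\omega\le n^{-1/3}$. In between, the denominator can be replaced by $\jj\omega$ at a cost of $O(1)$. The term with $\ee^{-\jj d\omega}$ is then a sine integral, which is bounded.

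For the remaining term we use van der Corput's lemma \cite[Ch.~VIII, \S1.2]{Stein}. It states that if $\varphi$ is real and $\abs{\varphi'''}\ge L$ on an interval, then
\[
\Bigl\lvert\int\ee^{\jj\varphi}\psi\Bigr\rvert\le CL^{-1/3}\Bigl(\sup\abs\psi+\int\abs{\psi'}\Bigr)
\]
with an absolute constant $C$. Take $\varphi=k\omega-n\vartheta$ and $\psi=1/\omega$. The bound is $O(n^{-1/3}n^{1/3})=O(1)$, uniformly in $k$.
\end{proof}

\subsection{Uniform off-tracking bound}
\begin{theorem}[Explicit cube-root bound]\label{thm:upper}
Let Assumptions~\ref{ass:info} and~\ref{ass:road} hold with $\Phi<\pi$, and put $\tau=\tan(\Phi/2)$. For all $n\ge1$ and all $k$,
\[
\abs{x_n[k]-x_0(k-d_n)}\le20\,\ee^\Phi\tau(1+\tau)\Bigl(\sum_{i=1}^n\ell_i^3\Bigr)^{1/3}.
\]
In particular, the right side bounds $D_n$.
\end{theorem}

\begin{proof}
Let $K=K_k(\Pi_nf)$, $K^0=K_k(\zeta^df)=K_{k-d}(f)$, and $\Delta=K-K^0$. Use the trial vector $u=(I-\jj K^0)^{-1}\one$ for both matrices. Its residual is zero for $K^0$ and $\jj\Delta u$ for $K$, so \eqref{eq:trial} gives
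\[
\abs{Q(K)-Q(K^0)}\le\abs{u^\T\Delta u}+\norm{\Delta u}^2 .
\]
By Lemmas~\ref{lem:road} and~\ref{lem:trial}, $u=\sum_ic[i]S^i\one$ with $\norm c_1\le\ee^{\Phi/2}$, and $\norm f_1\le\tau$. Entry $l$ of $\Delta S^i\one$ is $(fg_1)[k-i-l]$, and
\[
(S^l\one)^\T\Delta S^i\one=(fg_2)[k-i-l].
\]
Young's convolution inequality and Lemma~\ref{lem:linear} now give
\[
\abs{Q(K)-Q(K^0)}\le\ee^\Phi(2.2\tau+4.6\tau^2)\Lambda .
\]
Let $\psi$ be the direction of the road edge that ends at $x_0[k-d]$. By Theorem~\ref{thm:exact},
\[
x_n[k]-x_0(k-d_n)=\sigma h(\ee^{\jj\psi}-1)+2h\bigl(Q(K)-Q(K^0)\bigr).
\]
Since $\abs\psi\le\Phi\le2\tau$, the modulus is at most $2h\Lambda\ee^\Phi(3.2\tau+4.6\tau^2)$. Finally, $h\Lambda=2(\sum_{i\le n}\ell_i^3)^{1/3}$.
\end{proof}

\subsection{Reduction to a single corner}
From now on the vehicles are identical. The \emph{corner} of angle $\Psi\in(-\pi,\pi)$ is the road with $\phi_0[0]=\Psi$ and no other turn. Its transform is $\tau_0\zeta$, where $\tau_0=\tan(\Psi/2)$. Denote its tracks by $x_n^{\rm c}[k]$.

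\begin{lemma}[Only the net turn matters]\label{lem:reduce}
For every finite maneuver with net turn $\Psi\ne\pi$,
\[
\sup_{n\ge0}\,\sup_k\abs{x_n[k]-x_n^{\rm c}[k]}<\infty .
\]
\end{lemma}

\begin{proof}
Throughout, $O(1)$ is uniform in $n$ and $k$. Clearing denominators in \eqref{eq:schur} gives $f=\zeta P_1/P_0$, where $P_0,P_1$ are real polynomials with $P_0(0)\ne0$ and
\[
P_0(1)+\jj P_1(1)=\prod_k(1+\jj t_k).
\]
Because $\Psi\ne\pi$, we may rescale so that $P_0(1)=1$ and $P_1(1)=\tau_0$. Write $P_i=P_i(1)+(1-\zeta)\tilde P_i$.

The coefficients of $f$ may grow exponentially, so we choose a trial vector that cancels its denominator. Let $H=K_k(\zeta\Pi_n)$. Then $\norm H\le1$, since $\abs{\Pi_n}=1$ on the unit circle. The matrix of the corner is $\tau_0H$, and the matrix $K=K_k(\Pi_nf)$ of the maneuver satisfies $KP_0(S)=HP_1(S)$. Put
\[
u^{\rm c}=(I-\jj\tau_0H)^{-1}\one,\quad y=Hu^{\rm c},\quad c=(I-S)u^{\rm c}.
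\]
Then $v^{\rm c}:=u^{\rm c}-\one=\jj\tau_0y$, and $\norm c=1$ by Lemma~\ref{lem:trial}. For $K$, take
\[
u=P_0(S)u^{\rm c}=u^{\rm c}+\tilde P_0(S)c .
\]
We get $\jj Ku=v^{\rm c}+\jj H\tilde P_1(S)c$, so the residual has norm $O(1)$. Apply \eqref{eq:trial} and use $Q(\tau_0H)=\one^\T v^{\rm c}$. Terms with two factors $c$ are $O(1)$, which leaves
\[
Q(K)-Q(\tau_0H)=\jj y^\T\bigl(\tilde P_1(S)-\tau_0\tilde P_0(S)\bigr)c+O(1).
\]
For each $i$, the number $y^\T(I-S)S^ic=(Hc)^\T S^ic$ has modulus at most $1$. It therefore remains only to bound $y^\T c$.

Suppose $\tau_0\ne0$. Since $c=e_0+(I-S)v^{\rm c}$ and $S^\T S=I$, expanding the square gives $c^\T c=1+2(v^{\rm c})^\T c$. Hence $\abs{y^\T c}\le1/\abs{\tau_0}$. Suppose instead that $\tau_0=0$. Then $u^{\rm c}=\one$ and $c=e_0$, so $y^\T c$ is a coefficient of $\zeta\Pi_n/(1-\zeta)$. Its modulus is at most $1+\norm{g_1}_\infty$, which is bounded by Lemma~\ref{lem:linear}. In both cases, Theorem~\ref{thm:exact} completes the proof.
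\end{proof}

\subsection{Corner asymptotics and the cube-root law}
\begin{lemma}[Off-tracking at a corner]\label{lem:corner}
For the corner of angle $\Psi$ with $0<\abs\Psi<\pi$, we have $\liminf_{n}D_n/n^{1/3}>0$.
\end{lemma}

\begin{proof}
We first locate the track relative to the outgoing ray. Let $\mathcal H$ be the matrix with entries $\Pi_n[k-1-i-l]$, where $i,l$ now range over $\mathbb Z$. It is symmetric, it preserves constant vectors, and $\mathcal H^2=I$ because $\Pi_n$ is all-pass. Let $\chi_+$ and $\chi_-$ be the indicator vectors of $i\ge0$ and $i<0$. The vector
\[
\eta=\mathcal H\chi_+-\chi_-=\chi_+-\mathcal H\chi_-
\]
is summable and satisfies $\mathcal H\eta=\eta$. Let $\eta_\pm$ be its parts on the two half-lines; $\eta_+$ is finite. Put $X=k-d_n$ and
\[
J=\chi_-^\T\mathcal H\chi_-=\sum_{i>k}(i-k)\Pi_n[i].
\]
From $\Pi_n(1)=1$ and $\Pi_n'(1)=d_n$ we get $\chi_+^\T\mathcal H\chi_+=X+J$. Consequently
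\begin{gather*}
\norm\eta^2=\eta^\T(\chi_+-\chi_-)=X+2J,\\
\eta_+^\T\mathcal H\eta_-=\norm{\eta_-}^2-\eta_-^\T\mathcal H\eta_- .
\end{gather*}

The matrix $K$ of the corner is the block $i,l\ge0$ of $\tau_0\mathcal H$. On these indices, $K\one=\tau_0\eta_+$ and $K\eta_+=\tau_0(\eta_+-\mathcal H\eta_-)$. Take $v=\gamma\eta_+$ with $\gamma=\jj\tau_0/(1-\jj\tau_0)$. The multiples of $\eta_+$ cancel in the residual, so $\norm r\le\abs{\tau_0}\norm{\eta_-}$. By \eqref{eq:trial},
\[
Q(K)=\jj\tau_0(X+J)-\frac{\tau_0^2(X+2J)}{1-\jj\tau_0}+O(\norm{\eta_-}^2),
\]
where the implied constant depends only on $\tau_0$. Since $\ee^{\jj\Psi}=(1+\jj\tau_0)/(1-\jj\tau_0)$, Theorem~\ref{thm:exact} yields
\begin{equation}\label{eq:outgoing}
x_n^{\rm c}[k]/h=\ee^{\jj\Psi}(X+2\jj\tau_0J)+O(\norm{\eta_-}^2).
\end{equation}

We now choose $k$ so that $J$ dominates the error. For $1<\rho<1/\mu$,
\[
J=\frac1{2\pi\jj}\oint_{\abs\zeta=\rho}\frac{\Pi_n(\zeta)\zeta^{-k}}{(\zeta-1)^2}\,d\zeta .
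\]
On this circle, $\abs{\Pi_n}$ is largest at $\zeta=\rho$, because
\[
\abs{B_\mu(\zeta)}^2=1+\frac{(1-\mu^2)(\rho^2-1)}{\abs{1-\mu\zeta}^2}.
\]
The entries of $-\eta_-$ are the Laurent coefficients of $\Pi_n/(\zeta-1)$ of order at least $k$ on the same circle. Parseval's identity gives
\begin{equation}\label{eq:tail}
\norm{\eta_-}^2\le\frac{\rho^{-2k}\,\Pi_n(\rho)^2}{\rho^2-1}.
\end{equation}

Near $s=0$,
\[
\log B_\mu(\ee^s)=\frac s\varepsilon+\frac{\varepsilon^{-3}-\varepsilon^{-1}}{12}s^3+O(s^5).
\]
Let $\lambda^3=n(\varepsilon^{-3}-\varepsilon^{-1})/4$. Fix $\xi>0$, take $k=\lfloor d_n+\xi\lambda\rfloor$, and substitute $\zeta=\ee^{s/\lambda}$ with $\re s=\sqrt\xi$. As $n\to\infty$, the function $\Pi_n(\zeta)\zeta^{-k}$ is uniformly bounded on the contour and converges pointwise to $\ee^{s^3/3-\xi s}$. Also, $\lambda\abs{\zeta-1}$ is at least a fixed positive multiple of $\abs s$ there. Dominated convergence and the contour integral for the Airy function give
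\begin{align*}
\frac J\lambda\to\mathcal A(\xi)&:=\frac1{2\pi\jj}\int_{\re s=\sqrt\xi}\ee^{s^3/3-\xi s}\,\frac{ds}{s^2}\\
&=\int_\xi^\infty(t-\xi)\operatorname{Ai}(t)\,dt .
\end{align*}
From \eqref{eq:tail},
\[
\limsup_n\frac{\norm{\eta_-}^2}{\lambda}\le\frac{\ee^{-\frac43\xi^{3/2}}}{2\sqrt\xi}.
\]
The standard asymptotics $\operatorname{Ai}(t)\sim\ee^{-\frac23t^{3/2}}/(2\sqrt\pi\,t^{1/4})$ imply $\mathcal A(\xi)\sim\ee^{-\frac23\xi^{3/2}}/(2\sqrt\pi\,\xi^{5/4})$. For large $\xi$, this is far larger than the last bound.

Fix a sufficiently large $\xi$. By \eqref{eq:outgoing}, for all large $n$ the point $x_n^{\rm c}[k]/(h\lambda)$ is at distance at least $\abs{\tau_0}\mathcal A(\xi)$ from the outgoing ray. It is also within distance $1$ of $\xi\ee^{\jj\Psi}$. Since $\abs\Psi<\pi$ and $\xi$ is large, it is at distance at least $1$ from the incoming ray $(-\infty,0]$. The lemma follows because $\lambda$ is a positive multiple of $n^{1/3}$.
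\end{proof}

\begin{theorem}[Cube-root law]\label{thm:law}
Let Assumptions~\ref{ass:info} and~\ref{ass:road} hold, with identical vehicles and a finite maneuver of net turn $\Psi\ne\pi$.
\begin{enumerate}
\item If $\Psi=0$, then $\sup_nD_n<\infty$.
\item If $\Psi\ne0$, then
\[
0<\liminf_{n\to\infty}\frac{D_n}{n^{1/3}}\le\limsup_{n\to\infty}\frac{D_n}{n^{1/3}}<\infty ,
\]
and both limits depend on the maneuver only through $\Psi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:reduce} to track $n$ and to the road itself. It shows that $D_n$ differs from the off-tracking for the corner of angle $\Psi$ by an amount bounded in $n$. If $\Psi=0$, the corner is a straight line and its off-tracking is zero. Otherwise, Lemma~\ref{lem:corner} gives the lower bound, and Theorem~\ref{thm:upper} with $\Phi=\abs\Psi$ gives the upper bound.
\end{proof}

\begin{remark}[Scope of the hypotheses]
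Theorems~\ref{thm:exact}, \ref{thm:upper}, and~\ref{thm:law} describe the unsaturated law \eqref{eq:law}. On a violent maneuver this law may command reverse motion, which a differential-drive robot can execute. The theorems apply to Ackermann vehicles whenever part 1 or part 2 of Theorem~\ref{thm:steer} holds for their steering limit. Part 3 concerns the periodic regime and makes no claim about the transient. The bound in Theorem~\ref{thm:law} for $\Psi=0$ depends on the maneuver, on $h$, and on $\ell$. Collisions are not considered.
\end{remark}

\section{Implementation and Example}\label{sec:implementation}
\subsection{Implementation considerations}
The results rely on both the exact inversion and the symmetric marker. To see this, place the marker at a distance $\ell_{\rm r}$ behind the axle, and let the heading change by $g\im y$ per sample to first order. Let $Y$ and $Y_{\rm in}$ be the lateral positions of the axle and of the observed marker. Linearization about straight motion gives
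\begin{align*}
\theta[k+1]-\theta[k]&=g\bigl(Y_{\rm in}[k]-Y[k]-(\ell+h)\theta[k]\bigr),\\
Y[k+1]-Y[k]&=\tfrac h2\bigl(\theta[k]+\theta[k+1]\bigr),
\end{align*}
with output $Y-\ell_{\rm r}\theta$. For signals that alternate in sign, the gain is $g\ell_{\rm r}/(2-g(\ell+h))$.

\emph{Exact inversion.} Law \eqref{eq:law} has $g=2/(2\ell+h)$, so the gain is $1$ when $\ell_{\rm r}=\ell$. The velocity-level rule $\omega=\im y/(\ell T_s)$ has $g=1/\ell$. For $h<\ell$ and the same marker, it multiplies these signals by $\ell/(\ell-h)>1$ at every vehicle.

\emph{Marker placement.} Under \eqref{eq:law}, a marker with $\ell_{\rm r}>\ell$ gives the gain $\ell_{\rm r}/\ell>1$. A marker with $0\le\ell_{\rm r}<\ell$ gives the classical corner cutting. In steady circling, the squared radius of the marker track then falls by $\ell^2-\ell_{\rm r}^2$ per vehicle, so a long enough convoy cannot circle steadily.

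\subsection{Worked example}
Take $\ell=0.22$~m, the look-ahead distance used in \cite{Source}, with $h=0.03$~m and $\delta=30^\circ$. Then $V(\delta)\ge4(1-\cos\delta)/\ell>2.43~\mathrm{m}^{-1}$. A right-angle turn made of $36$ equal turning angles has a radius of about $0.69$~m and $E<2.3~\mathrm{m}^{-1}$. By Theorem~\ref{thm:steer}, any number of Ackermann vehicles with a minimum turning radius of $0.38$~m can follow the leader through this turn without exceeding their steering limit. By Theorem~\ref{thm:law}, their off-tracking is of order $n^{1/3}$. These figures follow from the formulas above; no simulation or experiment is reported.

\section{Conclusion}\label{sec:conclusion}
With an exact zero-order-hold inversion and a symmetric rear marker, a noise-free constant-speed convoy that starts in line can be solved in closed form. Its steering angles obey a sharp bound that does not depend on the number of vehicles. For identical vehicles and any finite maneuver other than an exact U-turn, the growth of off-tracking is decided by the net turn alone. It is bounded for a maneuver that restores the original direction, such as a lane change, and it follows a cube-root law otherwise.

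The exact U-turn remains open; there the road transform has a pole at $\zeta=1$, and the proof of Lemma~\ref{lem:reduce} does not apply. We have also not treated varying leader speed, measurement noise, or steering limits in the two-dimensional rigid formations of \cite{Source}.

\end{document}
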